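# RESTORING CONVERGENCE TO THE ANALYTIC CENTER IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halická, de Klerk, and Roos showed that in semidefinite optimization the central path of the logarithmic barrier can miss the analytic center of the optimal set. We prove that a change of barrier removes this phenomenon, and we determine the cost up to a constant factor. Every semidefinite feasible set of order $n$ that contains a positive definite matrix has a self-concordant barrier with parameter $30n^2$ whose central path converges to the analytic center of the optimal set, for every nonconstant objective with a strictly feasible dual. Neither strict complementarity nor nondegeneracy is assumed. On some feasible sets, any barrier with this property needs parameter at least $(1/4-o(1))n^2$. Our barrier depends on the constraints but not on the objective. We do not bound the cost of evaluating it.

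**Key words.** semidefinite optimization, central path, analytic center, self-concordant barrier, strict complementarity

**AMS subject classifications.** 90C51, 90C22

## 1. Introduction.

When an optimization problem has many solutions, the central path selects one. In linear optimization it selects the analytic center, a point determined by the optimal set alone. Goldfarb and Scheinberg [8] stated the same result for semidefinite optimization (SDO). Halická, de Klerk, and Roos [9] disproved it, and asked for which classes of problems it can be saved.

We keep the whole class of problems and change the barrier. We will show that the statement of [8] then becomes true within the theory of self-concordant barriers, and that the barrier parameter has to grow from $n$ to the order of $n^2$ in the worst case.

We begin with the setting, the results, and the known facts that we need.

### 1.1. Barriers and central paths in SDO.

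Let $S^n$ be the space of real symmetric matrices of order $n$, with $M\bullet N=\operatorname{tr}(MN)$ and Frobenius norm $\|\cdot\|$. Consider

$$\text{(P)}\qquad \min\{C\bullet X: X\in\mathcal P\},\qquad \mathcal P=\{X\succeq0: A_i\bullet X=b_i\ (i=1,\dots,m)\}.$$

We assume throughout that $\mathcal P^\circ=\{X\in\mathcal P:X\succ0\}$ is nonempty. The set $\mathcal P$ may be unbounded. Put $L=\{H\in S^n:A_i\bullet H=0\ (i=1,\dots,m)\}$.

We call $C$ *admissible* if $C\notin L^\perp$ and $C+L^\perp$ contains a positive definite matrix. This means that the objective is not constant on $\mathcal P$ and that the dual problem is strictly feasible. The optimal set $\mathcal P^*$ is then nonempty, and the level sets of (P) are compact. If $\mathcal P$ is bounded, every nonconstant objective is admissible.

For a convex $C^3$ function $B$ on $\mathcal P^\circ$ and $H\in L$, write $|H|_{B,X}=(D^2B(X)[H,H])^{1/2}$. The function $B$ is a *$\nu$-self-concordant barrier* for $\mathcal P$ if it tends to $+\infty$ at every point of $\mathcal P\setminus\mathcal P^\circ$ and

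$$|D^3B(X)[H,H,H]|\le2|H|_{B,X}^3,\qquad |DB(X)[H]|\le\sqrt\nu\,|H|_{B,X}.$$

For admissible $C$, its *central path* is

$$X_B(t)=\arg\min\{t\,C\bullet X+B(X):X\in\mathcal P^\circ\},\qquad t>0.$$

The logarithmic barrier $F(X)=-\ln\det X$ has $\nu=n$. We denote its central path by $X(t)$ and its local norm by $\|H\|_X=\|X^{-1/2}HX^{-1/2}\|$. We often use two elementary facts:

- If $\|H\|_X\le1$, then $-X\preceq H\preceq X$.
- If $0\prec Y\preceq cX$, then $\|H\|_X\le c\|H\|_Y$.

The Thompson distance between positive definite matrices is

$$d(X,Y)=\min\{R\ge0: e^{-R}X\preceq Y\preceq e^RX\}.$$

### 1.2. The analytic center and the main results.

Let $L_0\subseteq L$ be the linear span of $\mathcal P^*-\mathcal P^*$. The matrices in the relative interior of $\mathcal P^*$ share one range, which contains the range of every matrix in $\mathcal P^*$ or $L_0$. The *analytic center* $X^a$ of $\mathcal P^*$ maximizes the determinant of the restriction to this range. Equivalently, it is the unique optimal solution of maximal rank such that

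$$(X^a)^+\bullet H=0\qquad(H\in L_0),\tag{1}$$

where $^+$ denotes the pseudoinverse.

**THEOREM 1.1.** *Every feasible set $\mathcal P\subset S^n$ with $\mathcal P^\circ\neq\emptyset$ has a $30n^2$-self-concordant barrier $B$ of class $C^\infty$ such that, for every admissible $C$,*

$$\lim_{t\to\infty}X_B(t)=X^a .$$

In particular, two admissible objectives with the same optimal set lead to the same limit. The theorem also applies to the dual problem, whose slack matrices form a set of the same type.

**THEOREM 1.2.** *For every sufficiently large $n$ there are a bounded feasible set $\mathcal P\subset S^n$ with $\mathcal P^\circ\ne\emptyset$ and an admissible $C$ with the following property. If $X^a$ is a limit point, as $t\to\infty$, of the central path of a $\nu$-self-concordant barrier for $\mathcal P$, then $\nu\ge(1/4-o(1))n^2$.*

Earlier work concerns mainly the logarithmic barrier. Its central path always converges [9], and the limit is $X^a$ under strict complementarity [11]. Without that assumption, the limit was described through auxiliary convex problems in [15] and [10], and in [6] for a special class of degenerate problems. Its analyticity after reparametrization is studied in [3].

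Other barriers have mostly produced further negative results. The volumetric path need not end at the corresponding center of the optimal set, even in linear optimization [12]. In general convex optimization, central paths can oscillate or fail to converge [7], [5]. We know of no earlier construction of a self-concordant barrier with the property in Theorem 1.1.

We close the introduction with three lemmas that are known in substance.

**LEMMA 1.3** (see [13, sections 4.1 and 4.2]). *Let $B$ be a $\nu$-self-concordant barrier for $\mathcal P$, let $X\in\mathcal P^\circ$, $Y\in\mathcal P$, and $H\in L$, and write $|\cdot|=|\cdot|_{B,X}$.*

(i) *If $|H|\le1$, then $X+H\in\mathcal P$. Consequently $Y\preceq(1+|Y-X|)X$.*

(ii) *$DB(X)[Y-X]\le\nu$. If $DB(X)[Y-X]\ge0$, then $|Y-X|\le\nu+2\sqrt\nu$.*

(iii) *If $X+H\in\mathcal P^\circ$, then $DB(X+H)[H]-DB(X)[H]\ge|H|^2/(1+|H|)$.*

(iv) *Let $g$ be the sum of $B$ and a linear function, and let $\lambda<1$. If $|Dg(X)[H]|\le\lambda|H|$ for all $H\in L$, then $g$ has a minimizer $X'$, and $|X'-X|\le\lambda/(1-\lambda)$.*

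The central paths of different barriers stay multiplicatively close; compare [1].

**LEMMA 1.4.** *If $B$ is a $\nu$-self-concordant barrier and $C$ is admissible, then $d(X_B(t),X(t))\le\ln(2\nu+2n+3)$.*

*Proof.* Let $X=X_B(t)$, $Y\in\mathcal P$, and $a=|Y-X|_{B,X}$. Apply (iii) with $H=(Y-X)/2$, and apply (ii) at $X+H$. This gives

$$a-2\le \frac{a^2}{2+a}\le2\nu+t\,C\bullet(Y-X).$$

For $Y=X(t)$ the last term is at most $n$, by (ii) for $F$. Hence $X(t)\preceq(2\nu+n+3)X$ by (i). Now exchange the two barriers. $\square$

The last lemma is the convergence theorem of [9] with an added linear term. It is proved in the appendix.

**LEMMA 1.5.** *Let $C$ be admissible. For $E\in S^n$ and large $t$, let $X(t,E)$ minimize $(tC-E)\bullet X+F(X)$ over $\mathcal P^\circ$. For each $E$ there is a matrix $Y(E)$ such that $X(t_j,E_j)\to Y(E)$ whenever $t_j\to\infty$ and $E_j\to E$.*

## 2. A family of barriers.

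We first describe the idea. A classical way to select a solution is to add a convex term whose weight tends to infinity [2]. Applied directly, this gives no finite bound on the barrier parameter.

We instead write $X$ as a convex combination of feasible matrices. One of them, $U$, has coefficient almost one. Another, $Z$, has a very small coefficient, so it follows the central path with a delay. The heavy term forces a weighted average of $U$ and $Z$ toward $X^a$. Because $Z$ can compensate for a displacement of $U$, the gradient in $X$ stays moderate near the path. On the path itself, $U$ and $Z$ are subject to asymptotically the same linear perturbation. Lemma 1.5 then gives them the same limit, which must be $X^a$.

### 2.1. Definition and basic estimates.

Put $k=5n$. For parameters $r\ge3$ and $1\le s\le1+\ln r$, let

$$\varepsilon=e^{-\sqrt r},\qquad \kappa=\frac{ks}{k+s-1},\qquad N=(k+2+s^2)n .$$

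Then $\varepsilon<1/3$ and $1\le\kappa\le\min\{k,s\}$. Moreover, $\kappa\to k$ as $s\to\infty$. For $U,Z,V\in\mathcal P^\circ$ define

$$W=U+kZ+\tfrac1rI,\qquad \Phi(U,Z,V)=F(U)+\kappa F(Z)+(k+1-\kappa)F(V)+s^2F(W),$$

and for $X\in\mathcal P^\circ$ define

$$f(X)=f_{r,s}(X)=\min\{\Phi(U,Z,V):(1-2\varepsilon)U+\varepsilon Z+\varepsilon V=X\}.\tag{2}$$

The third matrix $V$ keeps the total weight of the delayed matrices independent of $s$. This is needed in Lemma 2.2.

The feasible set of (2) is bounded and contains $(X,X,X)$. Thus the minimizer exists and is unique, and it depends smoothly on $(X,r,s)$ by the implicit function theorem. From now on $U,Z,V,W$ denote the values at this minimizer.

The function $\Phi$ is an $N$-self-concordant barrier for $\mathcal P^3$. By the partial minimization rule [14, Proposition 5.1.5], $f$ is an $N$-self-concordant barrier for $\mathcal P$. More precisely, let $(H_U,H_Z,H_V)$ be the derivative of the minimizer in a direction $H\in L$. The first three derivatives of $f$ in the direction $H$ equal those of $\Phi$ in the direction $(H_U,H_Z,H_V)$. In particular, with $H_W=H_U+kH_Z$,

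$$|H|_{f,X}^2=\|H_U\|_U^2+\kappa\|H_Z\|_Z^2+(k+1-\kappa)\|H_V\|_V^2+s^2\|H_W\|_W^2.\tag{3}$$

**LEMMA 2.1.** *We have $U^{-1}\bullet X\le N$, $\ d(Z,V)\le\ln N$, and $\|H\|_X\le\sqrt3\,|H|_{f,X}$ for all $H\in L$.*

*Proof.* If $(U',Z',V')$ is also feasible in (2), with corresponding matrix $W'$, stationarity gives

$$U^{-1}\bullet U'+\kappa Z^{-1}\bullet Z'+(k+1-\kappa)V^{-1}\bullet V'+s^2W^{-1}\bullet W'=N.$$

All four terms are nonnegative. The choices $(X,X,X)$ and $(U,V,Z)$ prove the first two claims.

Each of $(1-2\varepsilon)U$, $\varepsilon Z$, and $\varepsilon V$ is $\preceq X$, and $H=(1-2\varepsilon)H_U+\varepsilon H_Z+\varepsilon H_V$. Therefore $\|H\|_X\le\|H_U\|_U+\|H_Z\|_Z+\|H_V\|_V$, and (3) proves the third claim. $\square$

Below, $K$ denotes constants that depend only on $n$. The next lemma, proved in the appendix, will allow $r$ and $s$ to vary with $X$.

**LEMMA 2.2.** *Let $X\in\mathcal P^\circ$, $H\in L$, and $\|H\|_X\le1$. Regard $f_{r,s}(X+\sigma H)$ as a function of $(\sigma,\sqrt r,s)$. At $\sigma=0$, its partial derivatives of orders one to three are at most $K(\ln r)^K$ in absolute value, except possibly those taken with respect to $s$ alone. These satisfy the same bound if $\operatorname{tr}W\le r$.*

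### 2.2. The gradient near a central path.

The global parameter $N$ grows with $s$. We now show that near the tail of a central path the gradient of $f$ has a bound independent of $s$.

Fix an admissible $C$, and let $S^*$ be an optimal dual slack matrix. For $Y\in\mathcal P$, the number $S^*\bullet Y$ is the excess of $C\bullet Y$ over the optimal value. Since $X(t)^{-1}-tC\in L^\perp$,

$$S^*\bullet X(t)\le n/t,\qquad X(t)^{-1}\bullet Y\le n\quad(Y\in\mathcal P^*).\tag{4}$$

Call $(X,r,s)$ *$t$-close* if

$$X\in\mathcal P^\circ,\quad d(X,X(t))\le(\ln t)^{1/3},\quad \tfrac12\ln t\le r\le2\ln t,\quad1\le s\le1+\ln r.$$

Asymptotic statements in this subsection refer to $t\to\infty$ and are uniform over $t$-close triples. Their constants may depend on $\mathcal P$ and $C$. A quantity is *negligible* if it is $O(t^{-\alpha})$ for some $\alpha>0$. It remains negligible when multiplied by a fixed power of $r$. We put $\Lambda=s^2W^{-1}$ and note that $W^{-1}\preceq rI$.

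**LEMMA 2.3.** *For large $t$ and all $t$-close triples, the following hold.*

(a) *The matrices $U,Z,V$ are at negligible distance from $\mathcal P^*$. Every $H\in L$ with $\|H\|_U\le1$ or $\|H\|_Z\le1$ is at negligible distance from $L_0$. (Distances here are Euclidean.)*

(b) *$X^a\preceq W$, $\ \operatorname{tr}W\le r$, and $|\Lambda\bullet H|\le3\kappa n\|H\|_W$ for all $H\in L_0$.*

(c) *$|Df(X)[H]|\le5n|H|_{f,X}$ for all $H\in L$.*

*Proof.* (a) Suppose that $Y\in\mathcal P$ and $Y\preceq2X/\varepsilon$. For large $t$ we have $Y\preceq\sqrt t\,X(t)$, so $S^*\bullet Y\le n/\sqrt t$ by (4). On the compact semialgebraic set $\{Y\in\mathcal P:S^*\bullet Y\le1\}$, the Łojasiewicz inequality [4, Corollary 2.6.7] bounds the distance to $\mathcal P^*$ by a constant times a positive power of $S^*\bullet Y$. Thus $Y$ is at negligible distance from $\mathcal P^*$.

This applies to $U$, $Z$, and $V$. It also applies to $U+H$ if $\|H\|_U\le1$, and to $Z+H$ if $\|H\|_Z\le1$. Taking differences proves the claim about $H$.

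(b) By (a), $W$ is bounded, so $\operatorname{tr}W\le r$ for large $t$.

Let $Y\in\mathcal P^*$ and $\varepsilon'=\varepsilon/(1-2\varepsilon)$. In (2), move $Z$ in the direction $Y-Z$ and $U$ in the direction $-\varepsilon'(Y-Z)$. Stationarity gives

$$\kappa Z^{-1}\bullet Y+(k-\varepsilon')\Lambda\bullet(Y-Z)=\kappa n+\varepsilon'U^{-1}\bullet(Y-Z).$$

By (4), $Y\preceq nX(t)$. Hence Lemma 2.1 yields

$$\varepsilon'U^{-1}\bullet Y\le\varepsilon' n\,e^{(\ln t)^{1/3}}N=o(1).$$

Dropping the nonnegative terms $\kappa Z^{-1}\bullet Y$ and $\varepsilon' U^{-1}\bullet Z$, we obtain

$$k\,\Lambda\bullet(Y-Z)\le(1+o(1))\kappa n\qquad(Y\in\mathcal P^*).\tag{5}$$

Since $kZ\preceq W$ and $\kappa\le s^2$, it follows that

$$W^{-1}\bullet Y\le\frac nk+(1+o(1))\frac{\kappa n}{ks^2}\le0.4+o(1).$$

By (a), the same bound holds with $U$ in place of $Y$. For large $t$ we therefore have $X^a\preceq W$ and $U\preceq0.45\,W$. The second inequality says that $kZ+\frac1rI\succeq0.55\,W$.

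Let $\hat Z$ be the point of $\mathcal P^*$ nearest to $Z$, and let $H\in L_0$ satisfy $\|H\|_W\le1$. Then

$$k\hat Z+\tfrac2rI\succeq0.55\,W\succeq0.05\,X^a\mp\tfrac12H.$$

Multiply on both sides by the orthogonal projector $\Pi$ onto the range of $X^a$. This leaves $\hat Z$, $X^a$, and $H$ unchanged, so for large $t$

$$k\hat Z\pm\tfrac12H\succeq0.05\,X^a-\tfrac2r\Pi\succeq0.$$

The matrices $\hat Z\pm H/(2k)$ are thus positive semidefinite and lie in the affine hull of $\mathcal P^*$. Hence they are optimal. Insert them in (5). As $\Lambda\bullet(\hat Z-Z)$ is negligible, we get $|\Lambda\bullet H|\le(2+o(1))\kappa n$.

(c) Let $|H|_{f,X}=1$ and $\beta=s\|H_W\|_W$. By (3) and the Cauchy–Schwarz inequality,

$$|Df(X)[H]|\le\sqrt{(k+2)n}\,\sqrt{1-\beta^2}+|\Lambda\bullet H_W|.$$

By (3) and (a), $H_W$ is at negligible distance from $L_0$. So (b) and $\kappa\le s$ give $|\Lambda\bullet H_W|\le3n\beta+o(1)$. Since $(k+2)n\le7n^2$, the total is at most $\sqrt{7+9}\,n+o(1)=4n+o(1)$. $\square$

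## 3. Proof of Theorem 1.1.

We let $r$ grow toward the boundary of $\mathcal P$, and we let $s$ grow only where the bounds of Lemma 2.3 hold. That region can be defined without reference to an objective.

### 3.1. The barrier.

Let $\rho_0\ge3$ be a constant, to be chosen below, and put

$$\rho(X)=\rho_0+\ln(\operatorname{tr}X+\operatorname{tr}X^{-1}).$$

Then $\rho\ge\rho_0$, and $\rho$ is 1-Lipschitz for $d$. The function $q=\operatorname{tr}X+\operatorname{tr}X^{-1}$ satisfies $|D^jq(X)[H,\dots,H]|\le j!\,q(X)\|H\|_X^j$. Hence the first three derivatives of $\rho$, in directions with $\|H\|_X\le1$, are bounded by $K$.

Call $X\in\mathcal P^\circ$ *regular* if, for $r=\rho(X)$ and every $s\in[1,1+\ln r]$,

$$\operatorname{tr}W\le r\qquad\text{and}\qquad|Df_{r,s}(X)[H]|\le5n|H|_{f_{r,s},X}\quad(H\in L).$$

Let $\delta(X)$ be the Thompson distance from $X$ to the set consisting of $I$ and all nonregular points of $\mathcal P^\circ$. By Lemma A.1 there is a smooth function $\tilde\delta$ with $|\tilde\delta-\delta|\le1$ whose first three derivatives, in directions with $\|H\|_X\le1$, are bounded by $K$.

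Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$s(X)=1+\eta\!\left(\frac{\tilde\delta(X)}{\rho(X)^{1/4}}\right)\ln\rho(X),\qquad\Psi(X)=f_{\rho(X),s(X)}(X),\qquad B=1.1\,\Psi.$$

These functions are smooth and do not depend on $C$.

### 3.2. Self-concordance.

Fix $X\in\mathcal P^\circ$, and let $f=f_{r,s}$ with the parameters frozen at $r=\rho(X)$ and $s=s(X)$.

In directions with $\|H\|_X\le1$, the first three derivatives of $\sqrt{\rho(\cdot)}$ and $s(\cdot)$ at $X$ are bounded by $Kr^{-1/4}\ln r$. For $s(\cdot)$ this uses the fact that the derivatives of $\eta$ vanish unless $r^{1/4}\le\tilde\delta\le2r^{1/4}$.

By the chain rule, each of the first three derivatives of $\Psi-f$ at $X$ is a sum of terms containing at least one such derivative as a factor. If $X$ is regular, Lemma 2.2 bounds all partial derivatives of $f_{r,s}$ that occur. If $X$ is not regular, then $\tilde\delta(X)\le1<r^{1/4}$. In that case $s(\cdot)=1$ near $X$, and no derivative with respect to $s$ occurs. In both cases, using the last claim of Lemma 2.1,

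$$\big|D^j(\Psi-f)(X)[H,\dots,H]\big|\le K\rho(X)^{-1/5}\,|H|_{f,X}^j\qquad(j=1,2,3).\tag{6}$$

The constant $K$ does not depend on $\rho_0$. Choose $\rho_0$ so that $K\rho_0^{-1/5}\le0.01$.

At a regular point, $|Df(X)[H]|\le5n|H|_{f,X}$ by definition. At a nonregular point the same bound holds, because $s=1$ and $N=(k+3)n\le8n^2$. Writing $|H|=|H|_{f,X}$, we conclude from (6) that

$$|D\Psi(X)[H]|\le5.01\,n|H|,\quad D^2\Psi(X)[H,H]\ge0.99|H|^2,\quad|D^3\Psi(X)[H,H,H]|\le2.01|H|^3 .$$

Since $1.1\cdot2.01<2(1.1\cdot0.99)^{3/2}$ and $1.1\cdot5.01^2/0.99<30$, the function $B$ satisfies both barrier inequalities with $\nu=30n^2$.

It remains to check the boundary behavior. Let $X$ tend to a point of $\mathcal P\setminus\mathcal P^\circ$. Then $r=\rho(X)\to\infty$ and $F(X)\ge r-O(1)$. Because $U,Z,V\preceq X/\varepsilon$, each of $F(U)$, $F(Z)$, and $F(V)$ is at least $r-O(\sqrt r)$, and $F(W)\ge-O(\sqrt r)$. Hence $\Psi(X)\ge r-O(\sqrt r\ln^2r)\to\infty$. Thus $B$ is a $30n^2$-self-concordant barrier.

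### 3.3. The limit of the central path.

Fix an admissible $C$ and write $\tilde X=X_B(t)$.

*Step 1: the heavy weight tends to infinity.* Since $C\notin L^\perp$, we have $S^*\ne0$. So (4) shows that the smallest eigenvalue of $X(t)$ is $O(1/t)$. On the other hand, $X(t)$ is bounded, and for a fixed $X^0\in\mathcal P^\circ$,

$$X(t)^{-1}\bullet X^0=n+t\,C\bullet(X^0-X(t))=O(t).$$

Therefore $\rho(X(t))=\ln t+O(1)$ and $d(X(t),I)=\ln t+O(1)$.

By Lemma 2.3, for large $t$ every point of $\mathcal P^\circ$ within Thompson distance $(\ln t)^{1/3}$ of $X(t)$ is regular. By Lemma 1.4, $d(\tilde X,X(t))=O(1)$. Thus $\tilde X$ is bounded, and

$$r:=\rho(\tilde X)=\ln t+O(1),\qquad\tilde\delta(\tilde X)\ge(\ln t)^{1/3}-O(1)\ge2r^{1/4}.$$

Consequently $s:=s(\tilde X)=1+\ln r\to\infty$ and $\kappa\to k$.

*Step 2: freezing the parameters.* Let $f=f_{r,s}$ and $t'=t/1.1$. The point $\tilde X$ is stationary for $t'C\bullet X+\Psi(X)$. By (6) and Lemma 1.3(iv), the minimizer $X^\sharp$ of $t'C\bullet X+f(X)$ satisfies $|X^\sharp-\tilde X|_{f,\tilde X}\to0$. Lemma 2.1 gives $\|X^\sharp-\tilde X\|_{\tilde X}\to0$. Hence $X^\sharp-\tilde X\to0$, and $(X^\sharp,r,s)$ is $t$-close for large $t$. It suffices to prove that $X^\sharp\to X^a$.

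*Step 3: $U$ and $Z$ have the same limit.* The triple $(U,Z,V)$ belonging to $X^\sharp$ minimizes

$$\Phi(U,Z,V)+t'C\bullet\big((1-2\varepsilon)U+\varepsilon Z+\varepsilon V\big)$$

over $(\mathcal P^\circ)^3$. Put $t_1=(1-2\varepsilon)t'$ and $t_2=\varepsilon t'/\kappa$. Both tend to infinity. Stationarity in $U$ and in $Z$ reads

$$U^{-1}\equiv t_1C-\Lambda,\qquad Z^{-1}\equiv t_2C-\tfrac k\kappa\Lambda\pmod{L^\perp}.\tag{7}$$

Let $E$ be the orthogonal projection of $\Lambda$ onto $L_0$. Since $X^a\preceq W$, we have $\|H\|_W=O(\|H\|)$ for $H\in L_0$. So $E$ is bounded, by Lemma 2.3(b).

By Lemma 2.3(a), $(\Lambda-E)\bullet H$ is negligible, uniformly over $H\in L$ with $\|H\|_U\le1$ or $\|H\|_Z\le1$. The matrices $U$ and $Z$ are bounded. Applying Lemma 1.3(iv) to $F$ and using (7), we find

$$U-X(t_1,E)\to0,\qquad Z-X\big(t_2,\tfrac k\kappa E\big)\to0.$$

Take any sequence $t\to\infty$ along which $E$ converges. Because $k/\kappa\to1$, Lemma 1.5 shows that $U$ and $Z$ converge to one and the same matrix $Y$. By Lemma 2.3(a), $Y\in\mathcal P^*$ and $V$ is bounded. Hence $X^\sharp\to Y$ as well.

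*Step 4: identifying the limit.* We have $W\to(k+1)Y$, so $X^a\preceq(k+1)Y$. Thus $Y$ has maximal rank in $\mathcal P^*$.

By Lemma 2.3(a), $W$ differs negligibly from $\hat W+\frac1rI$ for some $\hat W\in(k+1)\mathcal P^*$. Both inverses are $\preceq rI$, so they too differ negligibly. The range of $\hat W$ lies in that of $X^a$, and $\hat W\to(k+1)Y$. Therefore, for $H\in L_0$,

$$\frac{Y^+\bullet H}{k+1}=\lim\big(\hat W+\tfrac1rI\big)^{-1}\bullet H=\lim W^{-1}\bullet H=\lim\frac{E\bullet H}{s^2}=0.$$

By (1), $Y=X^a$. Every sequence $t\to\infty$ has a subsequence along which $E$ converges, so $X_B(t)\to X^a$. $\square$

## 4. An example that requires a quadratic parameter.

We now prove Theorem 1.2. Let $p,q,h$ be positive integers with $n=p+q+h+1$. Let $X$ be block diagonal, with one block

$$\begin{bmatrix}x_1&u_1&u_2&\cdots&u_h\\u_1&u_0&&&\\u_2&&u_1&&\\\vdots&&&\ddots&\\u_h&&&&u_{h-1}\end{bmatrix}$$

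and the scalar blocks $x_2,\dots,x_p$, $\ y_1,\dots,y_q$, and $1-u_0$. The problem is to minimize $u_0$ subject to

$$X\succeq0,\qquad x_1+\dots+x_p=1,\qquad y_1+\dots+y_q=u_h.$$

When $u_0,\dots,u_{h-1}>0$, the large block is positive semidefinite exactly when

$$\sum_{i=1}^h\frac{u_i^2}{u_{i-1}}\le x_1.\tag{8}$$

All variables lie in $[0,1]$, so $\mathcal P$ is bounded. For small $\gamma>0$, the values $x_i=1/p$, $u_i=\gamma^i/2$, and $y_j=u_h/q$ give a positive definite feasible point.

If $u_0=0$, then successively $u_1=\dots=u_h=0$, and $y=0$. The optimal set is therefore the simplex in the variables $x$. Each $x_i$ occurs once on the diagonal, so the analytic center has $x_1=1/p$.

Let $X$ be any point on the central path of a $\nu$-self-concordant barrier $B$. Choose $j$ with $y_j\le u_h/q$, and define $X'$ by

$$x'=e_1,\qquad u_i'=x_1^{-(1-2^{-i})}u_i\quad(i=0,\dots,h),\qquad y'=u_h'e_j,$$

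where $e_1$ and $e_j$ are unit vectors. Each term on the left of (8) is multiplied by $1/x_1$, so $X'$ is feasible. Since $u_0'=u_0$, we have $DB(X)[X'-X]=0$. Lemma 1.3(i) and (ii) now give $X'\preceq(1+\sqrt\nu)^2X$. Comparing the entries $y_j'$ and $y_j$, we obtain

$$(1+\sqrt\nu)^2\ge q\,x_1^{-(1-2^{-h})}.$$

If the analytic center is a limit point of the path, it follows that

$$(1+\sqrt\nu)^2\ge q\,p^{\,1-2^{-h}}.$$

Take $h=\lceil\log_2n\rceil$, and let $p$ and $q$ differ by at most one. Then $p^{2^{-h}}\le n^{1/n}\to1$, and the right-hand side is $(1/4-o(1))n^2$. $\square$

## 5. Conclusions and future work.

Under the primal and dual interior point condition, we have shown two things:

- One self-concordant barrier, with parameter $30n^2$, makes the central paths of all nonconstant objectives converge to the analytic centers of their optimal sets.
- The order $n^2$ is necessary in the worst case, even if the barrier is chosen for a single objective.

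Two questions remain open:

- Can such a barrier be evaluated in polynomial time? For fixed parameters, (2) is an explicit weighted analytic center problem of order $4n$. We have no efficient procedure for the cutoff function $s(X)$.
- What is the best asymptotic constant between $1/4$ and $30$?

## Appendix. Proofs of the auxiliary results.

*Proof of Lemma* 1.5. Adding an element of $L^\perp$ to $C$, we may assume that $C\succ0$. Let $E$ range over a fixed ball. For all large $t$ we have $\frac t2C\preceq tC-E\preceq2tC$, so $X=X(t,E)$ exists. For a fixed $X^0\in\mathcal P^\circ$, stationarity gives

$$(tC-E)\bullet(X-X^0)=n-X^{-1}\bullet X^0\le n.$$

Thus $C\bullet X\le2n/t+4\,C\bullet X^0$, and $X(t,E)$ is uniformly bounded.

The derivative of $X(t,E)$ with respect to $E$ is the projection onto $L$ followed by the inverse of the Hessian of $F$ on $L$. Its norm is at most $\|X\|^2$. Hence the maps $E\mapsto X(t,E)$ have a common Lipschitz constant on the ball.

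For fixed $E$, the curve $\mu\mapsto X(1/\mu,E)$ is bounded, continuous, and semialgebraic for small $\mu>0$. Such a curve has a limit $Y(E)$ as $\mu\downarrow0$ [4, Proposition 2.5.3]. Together with the Lipschitz bound, this proves the lemma. $\square$

*Proof of Lemma* 2.2. Let $U_0,Z_0,V_0,W_0$ be the values at the base point. Parametrize the feasible set of (2) for $X+\sigma H$ by

$$Z=Z_0+\zeta_1,\qquad V=V_0+\zeta_2,\qquad U=\frac{X+\sigma H-\varepsilon(Z+V)}{1-2\varepsilon},$$

where $\zeta=(\zeta_1,\zeta_2)\in L\times L$ has norm $(\|\zeta_1\|_{Z_0}^2+\|\zeta_2\|_{V_0}^2)^{1/2}$. Put $\tau=\sqrt r$, so that $\varepsilon=e^{-\tau}$ and $1/r=\tau^{-2}$. All derivatives below are taken with respect to $(\sigma,\zeta,\tau,s)$ at the base point.

By (2) and Lemma 2.1, the matrices $X$, $\varepsilon Z_0$, and $\varepsilon V_0$ are all $\preceq NU_0$. Hence the derivatives of $U$ of orders one to four are bounded by $KN$ in the norm $\|\cdot\|_{U_0}$. The matrices $U_0$, $Z_0$, and $\frac1rI$ are all $\preceq W_0$, so the same holds for $W$ in the norm $\|\cdot\|_{W_0}$. The derivatives of $\kappa$ up to order four are bounded by $K$, and $N\le K\ln^2r$. Finally,

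$$|D^jF(Y)[H_1,\dots,H_j]|\le(j-1)!\,\sqrt n\,\prod_{i=1}^j\|H_i\|_Y\qquad(j\ge1).$$

By the chain rule, all partial derivatives of $\Phi$ of orders one to four are bounded by $K(\ln r)^K$, except possibly those with respect to $s$ alone. The latter are

$$\partial_s^j\Phi=\kappa^{(j)}(s)\,\big(F(Z_0)-F(V_0)\big)+(s^2)^{(j)}F(W_0).$$

Here $|F(Z_0)-F(V_0)|\le n\ln N$ by Lemma 2.1. If $\operatorname{tr}W_0\le r$, then $\frac1rI\preceq W_0\preceq rI$ and $|F(W_0)|\le n\ln r$. In that case these derivatives satisfy the bound too.

The Hessian of $\Phi$ with respect to $\zeta$ is at least the identity in the chosen norm. Differentiating the equation $\partial_\zeta\Phi=0$ up to three times therefore bounds the first three derivatives of the minimizer $\zeta(\sigma,\tau,s)$ by $K(\ln r)^K$. Only derivatives of $\Phi$ that involve $\zeta$ enter this computation.

Now apply the chain rule to $f_{r,s}(X+\sigma H)=\Phi(\sigma,\zeta(\sigma,\tau,s),\tau,s)$. A derivative of $\Phi$ with respect to $s$ alone appears only in a derivative of $f$ with respect to $s$ alone. This proves the lemma. $\square$

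The last lemma is the standard smoothing by an invariant kernel.

**LEMMA A.1.** *Let $\delta$ be a real function on the positive definite matrices that is 1-Lipschitz for $d$. There is a smooth function $\tilde\delta$ such that $|\tilde\delta-\delta|\le1$ and $|D^j\tilde\delta(X)[H,\dots,H]|\le K\|H\|_X^j$ for $j=1,2,3$, where $K$ depends only on $n$.*

*Proof.* The measure $d\omega(Y)=(\det Y)^{-(n+1)/2}dY$ is invariant under congruence. Choose a smooth, nonnegative, orthogonally invariant function $\varphi$ supported in $\{Y:d(I,Y)\le1\}$ with $\int\varphi\,d\omega=1$. Put

$$\tilde\delta(X)=\int\varphi(X^{-1/2}YX^{-1/2})\,\delta(Y)\,d\omega(Y).$$

The kernel has integral one and vanishes unless $d(X,Y)\le1$, so $|\tilde\delta-\delta|\le1$.

The kernel, the distance, and the local norm are invariant under simultaneous congruence. It therefore suffices to bound the derivatives at $X=I$. Subtracting a constant, we may assume that $\delta(I)=0$. Then $|\delta|\le1$ on the support of $\varphi$, and differentiation under the integral sign gives a bound depending only on $\varphi$. $\square$

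## REFERENCES

[1] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, in Proceedings of the 54th ACM Symposium on Theory of Computing, 2022; arXiv:2201.02186.

[2] H. Attouch, *Viscosity solutions of minimization problems*, SIAM J. Optim., 6 (1996), pp. 769–806.

[3] S. Basu and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257, 2023.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999, 2020.

[6] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro, *Asymptotic behavior of the central path for a special class of degenerate SDP problems*, Math. Program., 103 (2005), pp. 487–514.

[7] J. C. Gilbert, C. C. Gonzaga, and E. Karas, *Examples of ill-behaved central paths in convex optimization*, Math. Program., 103 (2005), pp. 63–94.

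[8] D. Goldfarb and K. Scheinberg, *Interior point trajectories in semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 871–886.

[9] M. Halická, E. de Klerk, and C. Roos, *On the convergence of the central path in semidefinite optimization*, SIAM J. Optim., 12 (2002), pp. 1090–1099.

[10] M. Halická, E. de Klerk, and C. Roos, *Limiting behavior of the central path in semidefinite optimization*, Optim. Methods Softw., 20 (2005), pp. 99–113.

[11] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59–81.

[12] M. Mut and T. Terlaky, *On the volumetric path*, technical report, Department of Industrial and Systems Engineering, Lehigh University, 2010.

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

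[15]  G. Sporre and A. Forsgren, *Characterization of the limit point of the central path in semidefinite programming*, Report TRITA-MAT-02-OS12, Royal Institute of Technology, Stockholm, 2002.
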